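# The asymptotic optimum of soft semisupervised clustering on the sphere

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Consider paired data $(x,c)$, where $x$ lies on the unit sphere $S\subset\mathbb R^{d+1}$, $d\ge1$, and $c$ takes finitely many values $c_i$. The density $p(x)$ and the class probabilities $\pi_i(x)=p(c_i|x)$ are assumed throughout to be smooth and positive. Semisupervised, or discriminative, clustering (Sinkkonen and Kaski, 2002) minimizes

$$C=\sum_{j=1}^N\int y_j(x)\,D(\pi(x),\psi_j)\,p(x)\,dx . \tag{1}$$

Here $D$ is the Kullback-Leibler divergence, the $\psi_j$ are distributions over the classes, and

$$y_j(x)=\frac{\exp\kappa(x\cdot\theta_j+b_j)}{\sum_l\exp\kappa(x\cdot\theta_l+b_l)},\qquad \theta_j\in S . \tag{2}$$

A choice of the prototypes $\theta_j$, the biases $b_j$ and the $\psi_j$ will be called a *model*. The original method uses von Mises-Fisher memberships, in which all biases are zero. Such models will be called *plain*. With the best $\psi_j$, the cost is the information about $c$ that is lost when $x$ is replaced by its cluster.

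Kaski (2000) analyzed the convergence of a stochastic algorithm for plain models. That analysis does not say how small the cost can be, or what good clusters look like. The expected answer involves the Fisher, or learning, metric

$$J(x)=\sum_i\pi_i\,\nabla\log\pi_i\otimes\nabla\log\pi_i . \tag{3}$$

Sinkkonen et al. (2002) argued that many small *hard* clusters perform vector quantization in this metric. The algorithm, however, runs at a finite concentration $\kappa$. Its soft memberships define a metric of their own,

$$H(x)=\frac1\kappa\sum_j y_j\,\nabla\log y_j\otimes\nabla\log y_j , \tag{4}$$

which measures how finely the clusters resolve each direction.

This paper determines the optimal cost and the metric $H$ for large $\kappa$ and many clusters, in the ranges of $N$ specified below. Under a mild nondegeneracy condition, near-optimal plain models learn no metric at all unless $N$ is exponential in $\kappa$: $H$ tends weakly to the round metric, whatever the classes are. With biases, or with enough exponentially many clusters, the optimum is given by a convex variational problem over Hessian metrics.

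The symbols $\nabla$, $\nabla^2$ and $\operatorname{div}$ refer to the sphere, while $\partial$ and $\partial^2$ are the Euclidean gradient and Hessian. Unmarked integrals are over $S$ with respect to area, and $|S|$ is the total area. Put

$$A=pJ,\qquad V_0=\frac12\int\operatorname{tr}A,\qquad \Gamma=\operatorname{div}\operatorname{div}A . \tag{5}$$

Thus $\int v\Gamma=\int\operatorname{tr}(A\nabla^2v)$ for smooth $v$, and $\int\Gamma=0$.

For a function $\varphi$ that is smooth near $S$, let $H_\varphi$ be the restriction of $\partial^2\varphi$ to the tangent spaces of $S$. Let $\mathcal K$ be the set of convex 1-Lipschitz functions on $\mathbb R^{d+1}$ that are smooth near $S$ and have $H_\varphi>0$. Define

$$V_*=\inf_{\varphi\in\mathcal K}E(\varphi),\qquad E(\varphi)=\frac12\int\operatorname{tr}(AH_\varphi^{-1}) . \tag{6}$$

Both $\mathcal K$ and $E$ are convex.

Denote by $C_\kappa(N)$ the infimum of (1) over plain models with $N$ clusters, and by $C^b_\kappa(N)$ the infimum when biases are allowed. In all limits $\kappa\to\infty$, and $N$ may depend on $\kappa$. The dimension, the data distribution and a number $\epsilon>0$ are fixed.

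The *arc condition* is said to hold if the union of the nontrivial great-circle arcs on which $\pi$ is constant has empty interior. It holds if $J$ is positive definite. It also holds for every nonconstant multinomial logistic $\pi$, with any number of classes, because the arcs then lie in a proper linear subspace.

**Theorem 1.** *Assume the arc condition and $\log N=o(\kappa)$.*

*(a) Every sequence of plain models has $\liminf\kappa C\ge V_0$. If $\kappa C$ is bounded, then $H\,dx\to I\,dx$ weakly.*

*(b) If also $N\ge\kappa^{d/2+\epsilon}$, then $\kappa C_\kappa(N)\to V_0$. The limit is attained with prototypes $\theta_j$ that do not depend on the data distribution.*

The benefit of training the prototypes appears in the next term.

**Theorem 2.** *Assume that $J$ is positive definite everywhere, $\log N=o(\kappa)$ and $N\ge\kappa^{d/2+\epsilon}$. Put $L=\log(N\kappa^{-d/2})$. Then*

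$$C_\kappa(N)=\frac{V_0}{\kappa}-\Big(\frac14\int|\Gamma|+o(1)\Big)\frac{L}{\kappa^2}. \tag{7}$$

*For any plain models with $C=C_\kappa(N)+o(L/\kappa^2)$, the local prototype count $n(x)=\sum_je^{-\kappa|x-\theta_j|^2/2}$ satisfies*

$$\int|\Gamma|\,\Big|\frac{\log n}{L}-1_{\{\Gamma>0\}}\Big|\to0 . \tag{8}$$

On a logarithmic scale, then, the optimal density of prototypes has just two levels on $\{\Gamma\neq0\}$. On the circle $\Gamma=(pJ)''$, so the low level is taken near the nondegenerate peaks of $pJ$. Quantization in the Fisher metric would make the prototypes densest there. Note that positive definiteness of $J$ on all of $S$ requires at least $d+2$ classes.

**Theorem 3.** *No condition on $J$ is needed in (a)–(c).*

*(a) Every sequence of models, with any $N$ and any biases, has $\liminf\kappa C\ge V_*$.*

*(b) If $N\ge\kappa^{d/2+\epsilon}$, then $\kappa C^b_\kappa(N)\to V_*$. If $N\ge\kappa^{d+1}e^{2\kappa}$, then $\kappa C_\kappa(N)\to V_*$.*

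*(c) The limit satisfies $(\int\operatorname{tr}A^{1/2})^2/(2d|S|)\le V_*\le V_0$, and $V_*=V_0$ if and only if $\Gamma\equiv0$.*

*(d) Let $J$ be positive definite everywhere. There is a field $H_*$ such that $H_{\varphi_k}\to H_*$ in measure for every minimizing sequence of (6). For any models with $\kappa C\to V_*$, the averages $H^\eta$ of $H$ over rotations of size $\eta$, defined in (25), satisfy*

$$\lim_{\eta\to0}\limsup_{\kappa\to\infty}\int\min(1,|H^\eta-H_*|)=0 .$$

**Corollary.** *Assume the arc condition and $\Gamma\not\equiv0$. Then $\limsup\kappa C_\kappa(N)<V_0$ if and only if $\liminf(\log N)/\kappa>0$. With biases, $N\ge\kappa^{d/2+\epsilon}$ suffices for the same strict inequality.*

The lower bounds hold for all parameter values, and hence for every output of the algorithm. It is not claimed that the algorithm finds the optimum. The optimal cost is bounded but not determined in general when $N\le\kappa^{d/2+o(1)}$. The same is true of plain models with $N$ exponential in $\kappa$ but below the threshold in Theorem 3(b).

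The closest earlier results concern hard cells. Liu and Belkin (2016) and Boutoille and Pagès (2026) give Zador-type formulas for Bregman divergences. Bhatt et al. (2021) bound the information kept by unrestricted quantizers, and Davydov et al. (2020) give approximation rates on convex partitions. In those problems the number of cells limits the accuracy. Here the form (2) does, and adding clusters cannot bring the cost below $(V_*-o(1))/\kappa$.

The lower bound below is a relative of the van Trees inequality with weight functions (Gill and Levit, 1995) and of its entropic versions (see Aras et al., 2019). It uses finite shifts, as Bobrovsky and Zakai (1976) did. The construction uses the averaging sets of Seymour and Zaslavsky (1984), and a map of the type arising in quadratic-cost transport between convex surfaces (Gangbo and McCann, 2000).

The argument has five steps. They establish (i) a lower bound that is affine in a convex potential of the model, (ii) a construction that realizes smooth potentials with exactly $N$ clusters, and then (iii) Theorem 1, (iv) Theorem 2, and (v) Theorem 3 with the Corollary.

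The constants $K$, and those implied by $O(\cdot)$, may change from line to line. They depend only on the data distribution and on quantities declared fixed, never on $\kappa$, $N$ or the model.

## 2 The cost is bounded below by an affine function of a potential

Associate with a model the potential

$$\varphi(x)=\frac1\kappa\log\sum_j\exp\kappa(x\cdot\theta_j+b_j),\qquad x\in\mathbb R^{d+1}.$$

Its gradient is the mean of the $\theta_j$ under the weights $y_j(x)$, and its Hessian is $\kappa$ times their covariance. Hence $\varphi$ is convex and 1-Lipschitz, and the metric (4) equals $H_\varphi$.

Write $u=\varphi|_S$ and $a=x\cdot\partial\varphi$. Differentiation along great circles gives

$$H=\nabla^2u+aI\ge0,\qquad|\nabla u|^2+a^2\le1,\qquad\int\operatorname{tr}H=d\int a\le d|S| . \tag{9}$$

In particular $\int|\nabla^2u|\le K$. The relations (9) also hold for every $\varphi\in\mathcal K$.

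The claim of this section is the following. *Let $\xi_i$ be tangent vector fields, one for each class, whose supremum norms and Lipschitz constants have a fixed bound. For all sufficiently large $\kappa$, every model satisfies*

$$\kappa C\ge\sum_i\int p\Big[\nabla\pi_i\cdot\xi_i-\frac12\pi_iH(\xi_i,\xi_i)\Big]-\frac K\kappa . \tag{10}$$

By uniform approximation the fields may be taken smooth. Define

$$T_i^s(x)=\exp_x(-s\xi_i(x)/\kappa),\qquad0\le s\le1,$$

and $T_i=T_i^1$. These maps are within $O(1/\kappa)$ of the identity in $C^1$, so they are diffeomorphisms for large $\kappa$. Put $q_i(x)=p(T_ix)\operatorname{Jac}T_i(x)/p(x)$. Both

$$p(x)\pi_i(x)y_j(x)\qquad\text{and}\qquad\psi_{ji}\,y_j(T_ix)\,q_i(x)p(x)$$

are probability densities in $(x,i,j)$. For the second this follows by the substitution $z=T_ix$. The divergence of the first from the second is nonnegative, which says that

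$$C\ge\sum_i\int p\pi_i\big[\log q_i-D(y(x),y(T_ix))\big]. \tag{11}$$

Since $\log q_i=-\operatorname{div}(p\xi_i)/(\kappa p)+O(\kappa^{-2})$, integration by parts gives

$$\int p\pi_i\log q_i=\frac1\kappa\int p\nabla\pi_i\cdot\xi_i+O(\kappa^{-2}).$$

For the other term of (11), the form (2) gives the identity

$$D(y(x),y(x'))=\kappa\big[\varphi(x')-\varphi(x)-\partial\varphi(x)\cdot(x'-x)\big].$$

The geodesic $\gamma(s)=T_i^sx$ satisfies

$$\gamma(1)-x=-\frac{\xi_i}\kappa-\frac{|\xi_i|^2}{2\kappa^2}x+O(\kappa^{-3}).$$

Taylor's formula for $u\circ\gamma$ therefore yields

$$\kappa D(y(x),y(T_ix))=\int_0^1(1-s)\,\nabla^2u(\gamma(s))(\kappa\gamma',\kappa\gamma')\,ds+\frac12a|\xi_i|^2+O(1/\kappa).$$

Multiply by $p\pi_i$, integrate over $x$, and substitute $z=T_i^sx$ in the first term. Under this substitution $\kappa\gamma'(s)=-\xi_i(z)+O(1/\kappa)$, and the measure $p\pi_i\,dx$ changes by a factor $1+O(1/\kappa)$. Because $\int|\nabla^2u|\le K$, the result is

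$$\kappa\int p\pi_iD(y(x),y(T_ix))=\frac12\int p\pi_i(\nabla^2u+aI)(\xi_i,\xi_i)+O(1/\kappa).$$

This proves (10).

A first consequence follows from (9), $a\le1$ and $\int\Gamma=0$, which give

$$\int\Big[\operatorname{tr}A-\frac12\operatorname{tr}(AH)\Big]\ge V_0-\frac12\int(u-1)\Gamma . \tag{12}$$

The choice $\xi_i=\nabla\log\pi_i$ in (10) thus shows that every model satisfies

$$\kappa C\ge V_0-\frac12\int(u-1)\Gamma-\frac K\kappa . \tag{13}$$

## 3 Smooth potentials can be realized with exactly N clusters

For a smooth function $U$ on $S$ with $|\nabla U|<1$, define

$$\alpha=\sqrt{1-|\nabla U|^2},\qquad\Theta(z)=\nabla U(z)+\alpha(z)z\in S,\qquad w=U-\alpha,$$

$$R(x,z)=U(x)-x\cdot\Theta(z)-w(z),\qquad G_U=\nabla^2U+\alpha I .$$

Equivalently, $R(x,z)=U(x)-U(z)-\Theta(z)\cdot(x-z)$. Write $\operatorname{osc}w=\max w-\min w$.

The claim of this section is the following. *Fix $\delta,\tau>0$. Let $U$ range over a fixed family, bounded in every $C^k$ norm, for which*

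$$\alpha\ge\tau,\qquad R(x,z)\ge\tau|x-z|^2 . \tag{14}$$

*For large $\kappa$ and every $N\ge\kappa^{d/2+\delta}$ there is a model with $N$ clusters and*

$$\kappa C=\frac12\int\operatorname{tr}(AG_U^{-1})+O(1/\kappa). \tag{15}$$

*The model can be taken plain if*

$$N\ge\kappa^\delta\big(\sqrt\kappa+\kappa\|\nabla w\|_\infty\big)^de^{\kappa\operatorname{osc}w}. \tag{16}$$

The prototype $\Theta(z)$ needs the weight $e^{\kappa w(z)}$. A bias supplies this weight directly. A plain model must supply it through the density of its prototypes, which calls for accurate quadrature with equal weights.

**Quadrature on a ball.** Fix an integer $m\ge1$ and $c>0$. Let $\mu$ be a probability measure on the closed unit ball of $\mathbb R^d$ that dominates $c$ times the uniform law. Then for every $N'\ge N_0(m,c,d)$ there are $N'$ points of the ball, with repetitions allowed, whose average agrees with $\mu$ on all polynomials of degree at most $m$.

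To see this, let $P(z)\in\mathbb R^q$ list the nonconstant monomials of degree at most $m$. No nontrivial combination of them is constant, which has two consequences.

First, the uniform mean of $P$ is interior to the convex hull of the range of $P$. So the hull contains a ball of fixed radius around $\bar P=\int P\,d\mu$.

Second, the partial derivatives of $P$ at interior points span $\mathbb R^q$. So for some $k$ the map $(z_1,\dots,z_k)\mapsto\sum_lP(z_l)$ is somewhere a submersion. Its range contains a ball, with center $P_0$ and radius $\rho$, say.

Fix an integer $r$ with $r\rho>(q+1)\max|P|$. For large $N'$ the point $(N'\bar P-rP_0)/(N'-rk)$ lies in the hull. By Carathéodory's theorem it is a convex combination of $q+1$ values of $P$. Rounding the multiplicities gives $N'-rk$ points at which the sum of $P$ is within $r\rho$ of $N'\bar P-rP_0$. Adding $r$ copies of a suitable $k$-tuple makes the sum exactly $N'\bar P$.

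**Quadrature on the sphere.** Let $g=w$ in the plain case and $g=0$ otherwise. Put

$$\Lambda=\sqrt\kappa+\kappa\|\nabla g\|_\infty,\qquad h=\frac{\kappa^{-\delta/(2d)}}{\Lambda},\qquad\nu=\frac{Ne^{\kappa g}}{\int e^{\kappa g}} .$$

In both cases $\nu h^d\ge\kappa^{\delta/2}/|S|$, which tends to infinity. For large $\kappa$, the density $\nu$ varies by at most a factor 2 on any cap of radius $2h$.

Take a maximal $h$-separated set in $S$, and let $B_k$ be the closed caps of radius $2h$ around its points. Call two caps adjacent if their centers are within $2h$. The resulting graph is connected, and adjacent caps share a cap of radius $h$. The degrees and the overlap of the caps are bounded in terms of $d$.

Split $\nu$ into the pieces $\nu1_{B_k}/\sum_l1_{B_l}$, and choose a rooted spanning tree of the graph. Starting from the leaves, move the fractional part of the mass of each piece to its parent, uniformly over a shared cap of radius $h$. The root also ends with an integer mass, since the total is $N$. Each density has changed by $O(h^{-d})=o(\nu)$.

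Thus $\nu=\sum_k\nu_k$, where $\nu_k$ is supported on $B_k$, is comparable to $\nu$ there, and has an integer mass that tends uniformly to infinity. Apply the quadrature on a ball to each $\nu_k$ in rescaled normal coordinates, with a fixed $m\ge4d/\delta$. This gives points $z_1,\dots,z_N$. Define the model by

$$\theta_j=\Theta(z_j),\qquad b_j=(w-g)(z_j),\qquad\psi_j=\pi(z_j).$$

**The cost of the model.** Fix $x$. Then $y_j(x)$ is proportional to $e^{\kappa\Phi(z_j)}$, where

$$\Phi(z)=U(x)-R(x,z)-g(z).$$

Moreover $\nu e^{\kappa\Phi}=Ze^{-\kappa R}$, with $Z$ independent of $z$. Let $F(z)$ be either $1$ or $D(\pi(x),\pi(z))$.

The function $R(x,\cdot)$ has its minimum at $x$, so $|\nabla\Phi|\le K|x-z|+\|\nabla g\|_\infty$. The higher derivatives of $\Phi$ are bounded. By the chain rule, the derivatives of $Fe^{\kappa\Phi}$ of order $m+1$ are at most

$$K\Lambda^{m+1}(1+\sqrt\kappa|x-z|)^{m+1}e^{\kappa\Phi}.$$

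On each cap the Taylor polynomial of degree $m$ is integrated exactly. Summing the remainders gives

$$\begin{aligned}\Big|\frac1Z\sum_jF(z_j)e^{\kappa\Phi(z_j)}-\int Fe^{-\kappa R}dz\Big|&\le K(h\Lambda)^{m+1}h^d\sum_k\sup_{z\in B_k}(1+\sqrt\kappa|x-z|)^{m+1}e^{-\tau\kappa|x-z|^2}\\&\le K\kappa^{-2}\kappa^{-d/2}.\end{aligned} \tag{17}$$

The last step uses $h\le\kappa^{-1/2}$ to compare the sum with a Gaussian integral.

The function $R$ and its first derivatives vanish on the diagonal. Its Hessians in $z$ and in $x$ therefore agree there, and the latter is $G_U$. In normal coordinates $e$ around $x$,

$$R=\tfrac12G_U(e,e)+O(|e|^3),\qquad D(\pi(x),\pi(z))=\tfrac12J(e,e)+O(|e|^3).$$

By (14), Laplace's method applies uniformly in $x$ and $U$. The integral $\int e^{-\kappa R}dz$ has exact order $\kappa^{-d/2}$. Since the odd terms integrate to zero,

$$\frac{\int D(\pi(x),\pi(z))e^{-\kappa R}dz}{\int e^{-\kappa R}dz}=\frac{\operatorname{tr}(JG_U^{-1})(x)}{2\kappa}+O(\kappa^{-2}).$$

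By (17), the sum $\sum_jy_j(x)D(\pi(x),\psi_j)$ has the same expansion. Integrating against $p$ proves (15).

**Small perturbations.** One family will be used repeatedly. Fix a smooth $v$ and let $U=1+\lambda v$ with small $\lambda\ge0$. Then $R(x,z)\ge(\frac12-K\lambda)|x-z|^2$, so (14) holds. Also $G_U=I+\lambda\nabla^2v+O(\lambda^2)$. Hence

$$w=\lambda v+O(\lambda^2)\ \text{ in }C^1,\qquad\kappa C=V_0-\frac\lambda2\int v\Gamma+O(\lambda^2+1/\kappa). \tag{18}$$

## 4 Subexponentially many plain clusters learn no metric

Assume the arc condition. Consider plain models with $\log N=o(\kappa)$ and $\kappa C\le K_0$. The task is to show that

$$u\to1\quad\text{and}\quad a\to1\quad\text{uniformly on }S . \tag{19}$$

In a plain model $\log y_j=\kappa(x\cdot\theta_j-u)$. The entropy of $y(x)$ is therefore $\kappa(u-a)$, and it is at most $\log N$. Hence

$$u-\frac{\log N}\kappa\le a\le\max_jx\cdot\theta_j\le u .$$

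Pass to a subsequence along which the sets of prototypes converge, in the Hausdorff metric, to a closed set $\Omega\subset S$. Then $u$ and $a$ converge uniformly to

$$\sigma(x)=\max_{\theta\in\Omega}x\cdot\theta .$$

It suffices to prove that $\Omega=S$.

By (9), $H\,dx$ converges weakly to the nonnegative tensor-valued measure $\mathbf H=\nabla^2\sigma+\sigma I$. Take the limit in (10), with only one field nonzero. For each $i$ and each smooth $\xi$,

$$\int p\nabla\pi_i\cdot\xi-\frac12\int p\pi_i\,d\mathbf H(\xi,\xi)\le K_0 . \tag{20}$$

Smooth fields are dense in $L^2(dx+\operatorname{tr}\mathbf H)$, so (20) holds for all bounded Borel fields.

The function $\sigma$ is semiconvex in local coordinates. Alexandrov's theorem (Evans and Gariepy, 1992, Section 6.4) states that such a function has a second-order Taylor expansion almost everywhere, with Hessian equal to the density of its distributional Hessian. Let $S_0$ be a Borel set of such points that has full area and is null for the singular part of $\mathbf H$.

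Let $x\in S_0$, and let $\theta\in\Omega$ be nearest to $x$. Then $\nabla\sigma(x)$ is the tangential part of $\theta$. Suppose it is nonzero. Along the arc from $x$ to $\theta$ the point $\theta$ remains nearest, so $\sigma$ agrees there with a linear function. In arc length it satisfies $\sigma''+\sigma=0$. Thus the density of $\mathbf H$ vanishes on the pair $(\nabla\sigma,\nabla\sigma)$ throughout $S_0$.

Insert $\xi=t\,1_{S_0}(\nabla\pi_i\cdot\nabla\sigma)\nabla\sigma$ into (20). The quadratic term is zero, and letting $t\to\infty$ gives

$$\nabla\pi_i\cdot\nabla\sigma=0\quad\text{almost everywhere, for every }i . \tag{21}$$

Now suppose that $x\notin\Omega$. Join $x$ to a nearest $\theta\in\Omega$ by a shortest arc, and let $z$ be an interior point of that arc. By the equality case of the triangle inequality, $\theta$ is the only point of $\Omega$ nearest to $z$.

Approach $z$ by points of $S_0$ at which (21) holds. Their nearest points tend to $\theta$, so $\nabla\pi_i(z)\cdot\theta=0$. The tangential part of $\theta$ at $z$ is nonzero and points along the arc. Hence $\pi$ is constant on the arc.

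The open set $S\setminus\Omega$ is therefore covered by arcs on which $\pi$ is constant. By the arc condition it is empty. This proves (19).

By (9) and (19), $H\,dx\to I\,dx$ weakly. By (13) and (19), $\liminf\kappa C\ge V_0$. For an arbitrary sequence of plain models, apply this to the subsequences with bounded $\kappa C$. Theorem 1(a) follows.

For part (b), use Section 3 with $U\equiv1$ and $\delta=\epsilon$. Then $w=0$ and $\kappa C=V_0+O(1/\kappa)$. The points $\theta_j=z_j$ are constructed without reference to $p$ or $\pi$.

## 5 The gain from training is logarithmic in the number of clusters

Assume the hypotheses of Theorem 2 and put $\lambda=L/\kappa$. Then $\lambda\to0$. Since $L\ge\epsilon\log\kappa$, also $1/\kappa=o(\lambda)$.

**Upper bound.** Fix $\eta\in(0,1)$ and a smooth $v$ with $0\le v\le1-\eta$. For $U=1+\lambda v$, (18) gives

$$\kappa\operatorname{osc}w\le(1-\eta+o(1))L,\qquad\kappa\|\nabla w\|_\infty=O(L).$$

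As $N=\kappa^{d/2}e^L$, condition (16) holds for large $\kappa$ with $\delta=\epsilon\eta/2$. Hence

$$\kappa C_\kappa(N)\le V_0-\frac\lambda2\int v\Gamma+o(\lambda).$$

The supremum of $\int v\Gamma$ over such $v$ and $\eta$ is $\int\Gamma_+=\frac12\int|\Gamma|$. This is the upper bound in (7).

**Lower bound.** It is enough to consider plain models with $\kappa C\le V_0+1$. These satisfy (19). If $1\le u\le1+\lambda$ held everywhere, (13) would finish the proof. Both inequalities will be recovered in a sufficient average sense.

For the upper one, note that $n=e^{\kappa(u-1)}$ and $\int n\le KN\kappa^{-d/2}=Ke^L$. Since $t_+\le e^t$,

$$\int(u-1-\lambda)_+\le K/\kappa . \tag{22}$$

The lower one can fail in gaps between prototypes, so it must be shown that gaps cost more than they gain. Put $f=(1-u)_+$. It is 1-Lipschitz and tends uniformly to zero.

The second moment of the tangential parts of the prototypes is

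$$\sum_jy_j\big(1-(x\cdot\theta_j)^2\big)=|\nabla u|^2+\frac{\operatorname{tr}H}\kappa .$$

For large $\kappa$, the clusters with $x\cdot\theta_j<0$ have total membership at most $Ne^{-\kappa u}\le\frac12$. At a point where $f>0$, each of the other clusters has $1-(x\cdot\theta_j)^2\ge1-u^2\ge f$. Integrating over $\{f>0\}$ and using (9) gives

$$\int f\le2\int|\nabla f|^2+\frac{2d|S|}\kappa . \tag{23}$$

Choose $c>0$ with $A\ge cI$, and fix $M=4(\|\Gamma\|_\infty+2)/c$. Apply (10) to the fields

$$\xi_i=(1-Mf)\nabla\log\pi_i .$$

They depend on the model, but their supremum norms and Lipschitz constants are uniformly bounded. The result is

$$\kappa C\ge\int\Big[\operatorname{tr}A-\frac12\operatorname{tr}(AH)\Big]+M\int f\operatorname{tr}(A(H-I))-\frac{M^2}2\int f^2\operatorname{tr}(AH)-\frac K\kappa .$$

The first integral is bounded in (12). In the other two, insert (9) and integrate by parts, using $\nabla u=-\nabla f$ on $\{f>0\}$:

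$$\int f\operatorname{tr}(A(H-I))=\int A(\nabla f,\nabla f)-\frac12\int f^2\Gamma-\int f(1-a)\operatorname{tr}A,$$

$$\int f^2\operatorname{tr}(AH)=2\int fA(\nabla f,\nabla f)-\frac13\int f^3\Gamma+\int f^2a\operatorname{tr}A .$$

By (19), both $f$ and $1-a$ tend uniformly to zero. For large $\kappa$, therefore,

$$\kappa C\ge V_0-\frac12\int(u-1)\Gamma+\frac{Mc}2\int|\nabla f|^2-o(1)\int f-\frac K\kappa .$$

By (23), the gradient term is at least $(\|\Gamma\|_\infty+2)\int f-K/\kappa$.

Let $v$ be $(u-1)/\lambda$ truncated to $[0,1]$, so that

$$u-1=\lambda v-f+(u-1-\lambda)_+,\qquad\int v\Gamma=\frac12\int|\Gamma|-\int|\Gamma|\,|v-1_{\{\Gamma>0\}}| .$$

Together with (22) this yields

$$\kappa C\ge V_0-\frac\lambda4\int|\Gamma|+\frac\lambda2\int|\Gamma|\,|v-1_{\{\Gamma>0\}}|+\int f-\frac K\kappa . \tag{24}$$

Dropping the two nonnegative terms completes the proof of (7).

If $C=C_\kappa(N)+o(L/\kappa^2)$, both of those terms must be $o(\lambda)$. Then (22) shows that $(\log n)/L=(u-1)/\lambda$ differs from $v$ by $o(1)$ in $L^1$. This proves (8).

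## 6 The best attainable cost is given by a convex problem

**Lower bound.** Let $\omega_\eta$ be a smooth probability density on the rotation group, supported on $\|Q-I\|\le\eta<1$. For an arbitrary model, put

$$\varphi^\eta(x)=\int\varphi(Qx)\,\omega_\eta(Q)\,dQ,\qquad H^\eta(x)=\int Q^TH(Qx)Q\,\omega_\eta(Q)\,dQ . \tag{25}$$

Then $H^\eta=H_{\varphi^\eta}$. With $t=\sqrt\eta$, the function

$$\tilde\varphi(x)=\frac{\varphi^\eta(x)+t|x|}{1+t}$$

belongs to $\mathcal K$, and $H_{\tilde\varphi}=(H^\eta+tI)/(1+t)$. Define

$$\zeta_i=(H^\eta+tI)^{-1}\nabla\log\pi_i,\qquad\xi_i(z)=\int Q\zeta_i(Q^{-1}z)\,\omega_\eta(Q)\,dQ .$$

These are tangent fields bounded by $K/t$. For any rotation $W$,

$$\xi_i(Wz)=W\int Q\zeta_i(Q^{-1}z)\,\omega_\eta(WQ)\,dQ .$$

So for fixed $\eta$ the Lipschitz constants of the $\xi_i$ are bounded independently of the model, and (10) applies.

The substitution $z=Qx$ gives

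$$\int p\nabla\pi_i\cdot\xi_i=\int p\nabla\pi_i\cdot\zeta_i+O(\eta/t).$$

Jensen's inequality for the form $H\ge0$, followed by the same substitution, gives

$$\int p\pi_iH(\xi_i,\xi_i)\le(1+K\eta)\int p\pi_iH^\eta(\zeta_i,\zeta_i)\le\int p\nabla\pi_i\cdot\zeta_i+K\eta/t .$$

Finally, $\sum_i\int p\nabla\pi_i\cdot\zeta_i=2E(\tilde\varphi)/(1+t)$. Hence, for $\kappa\ge\kappa_0(\eta)$,

$$\kappa C\ge\frac{E(\tilde\varphi)}{1+t}-Kt-\frac{K_\eta}\kappa , \tag{26}$$

where $K$ does not depend on $\eta$. Since $E(\tilde\varphi)\ge V_*$, letting $\kappa\to\infty$ and then $\eta\to0$ proves Theorem 3(a).

**Upper bound.** Let $\varphi\in\mathcal K$. Multiplying it by a number slightly below one changes $E$ arbitrarily little, so assume $|\partial\varphi|<1$ on $S$.

Take $U=\varphi|_S$ in Section 3. The function $s(z)=\alpha(z)-z\cdot\partial\varphi(z)$ is positive, and $\Theta(z)=\partial\varphi(z)+s(z)z$. Therefore

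$$R(x,z)=\big[\varphi(x)-\varphi(z)-\partial\varphi(z)\cdot(x-z)\big]+\frac{s(z)}2|x-z|^2 .$$

The bracket is nonnegative by convexity, so (14) holds. Also $G_U=H_\varphi+sI\ge H_\varphi$. By (15), there are models with $\kappa C\le E(\varphi)+O(1/\kappa)$ whenever $N\ge\kappa^{d/2+\epsilon}$.

Since $R\ge0$ with equality on the diagonal,

$$w(z)=\min_{x\in S}\big(U(x)-x\cdot\Theta(z)\big).$$

Thus $|w(z)-w(z')|\le|\Theta(z)-\Theta(z')|\le2$. If $N\ge\kappa^{d+1}e^{2\kappa}$, condition (16) holds for large $\kappa$ with $\delta=\frac12$, and the models can be taken plain. Together with part (a), this proves part (b).

**Comparison of the limits.** The function $\varphi(x)=|x|$ has $H_\varphi=I$, so $V_*\le V_0$. For any $\varphi\in\mathcal K$, the Cauchy-Schwarz inequality and (9) give

$$\Big(\int\operatorname{tr}A^{1/2}\Big)^2\le\int\operatorname{tr}(AH_\varphi^{-1})\int\operatorname{tr}H_\varphi\le2d|S|\,E(\varphi).$$

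If $\Gamma\equiv0$, then (13) and part (b) give $V_*\ge V_0$.

If $\Gamma\not\equiv0$, take $v=\Gamma$ and a small fixed $\lambda>0$ in (18). The resulting models have $\lim\kappa C<V_0$, so $V_*<V_0$ by part (a). This proves part (c).

The last construction has $\operatorname{osc}w=O(\lambda)$. If $\liminf(\log N)/\kappa>0$, it satisfies (16) for small enough $\lambda$, and so $\limsup\kappa C_\kappa(N)<V_0$. If instead $(\log N)/\kappa\to0$ along a subsequence, then under the arc condition Theorem 1(a) excludes this inequality. The statement about biases follows from parts (b) and (c). This proves the Corollary.

**The limiting metric.** Let $J$ be positive definite, and let $\varphi_k$ be a minimizing sequence of (6). Write $H_k=H_{\varphi_k}$. The function

$$\operatorname{tr}\Big(A\Big[\frac{H_k^{-1}+H_l^{-1}}2-\Big(\frac{H_k+H_l}2\Big)^{-1}\Big]\Big) \tag{27}$$

is nonnegative and vanishes only where $H_k=H_l$, by strict convexity of matrix inversion. Since $(\varphi_k+\varphi_l)/2\in\mathcal K$, its integral is at most $E(\varphi_k)+E(\varphi_l)-2V_*$. This tends to zero as $k,l\to\infty$.

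Both $\int\operatorname{tr}H_k$ and $\int\operatorname{tr}H_k^{-1}$ are bounded. Outside a set of area $O(1/r)$, the eigenvalues of $H_k$ and $H_l$ therefore lie in $[1/r,r]$. On that range, compactness bounds (27) below by a positive constant wherever $|H_k-H_l|\ge1/r$.

It follows that $H_k$ is Cauchy in measure. Its limit $H_*$ does not depend on the sequence, because two minimizing sequences can be interlaced.

Consider finally models with $\kappa C\to V_*$. By (26),

$$\limsup_{\kappa\to\infty}E(\tilde\varphi)\le(1+t)(V_*+Kt).$$

Hence $H_{\tilde\varphi}$ approaches $H_*$ in measure when first $\kappa\to\infty$ and then $\eta\to0$. By (9), the difference $H^\eta-H_{\tilde\varphi}=t(H_{\tilde\varphi}-I)$ has $L^1$ norm $O(t)$. This proves part (d).

## References

Aras, E., Lee, K.-Y., Pananjady, A., and Courtade, T. A. (2019). A family of Bayesian Cramér-Rao bounds, and consequences for log-concave priors. arXiv:1902.08582.

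Bhatt, A., Nazer, B., Ordentlich, O., and Polyanskiy, Y. (2021). Information-distilling quantizers. *IEEE Transactions on Information Theory*, 67. arXiv:1812.03031.

Bobrovsky, B. Z. and Zakai, M. (1976). A lower bound on the estimation error for certain diffusion processes. *IEEE Transactions on Information Theory*, 22:45–52.

Boutoille, G. and Pagès, G. (2026). Zador theorem for optimal quantization with respect to Bregman divergences. arXiv:2604.02354.

Davydov, O., Kozynenko, O., and Skorokhodov, D. (2020). Optimal approximation order of piecewise constants on convex partitions. *Journal of Complexity*, 58. arXiv:1904.09005.

Evans, L. C. and Gariepy, R. F. (1992). *Measure Theory and Fine Properties of Functions*. CRC Press, Boca Raton.

Gangbo, W. and McCann, R. J. (2000). Shape recognition via Wasserstein distance. *Quarterly of Applied Mathematics*, 58:705–737.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér-Rao bound. *Bernoulli*, 1:59–79.

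Kaski, S. (2000). Convergence of a stochastic semisupervised clustering algorithm. Technical Report A62, Helsinki University of Technology, Publications in Computer and Information Science, Espoo.

Liu, C. and Belkin, M. (2016). Clustering with Bregman divergences: an asymptotic analysis. In *Advances in Neural Information Processing Systems 29*, pages 2351–2359.

Seymour, P. D. and Zaslavsky, T. (1984). Averaging sets: a generalization of mean values and spherical designs. *Advances in Mathematics*, 52:213–240.

Sinkkonen, J. and Kaski, S. (2002). Clustering based on conditional distributions in an auxiliary space. *Neural Computation*, 14:217–239.

Sinkkonen, J., Kaski, S., and Nikkilä, J. (2002). Discriminative clustering: optimal contingency tables by learning metrics. In *European Conference on Machine Learning*. doi:10.1007/3-540-36755-1_35.
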